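# A $2^{n^{o(1)}}$ Time PAC-Learning Algorithm for Polynomial Length Decision Lists with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

We PAC-learn polynomial length decision lists, with terms of any size, in time $2^{n^{o(1)}}$ under every distribution that has margin $n^{-o(1)}$. Margin $\gamma$ means that an example falsifies either none of the literals of a term or at least a $\gamma$ fraction of them. The best earlier bound we know for this problem is Bshouty's $2^{\tilde O(\sqrt n)}$, and any fixed set of features that makes these lists linearly separable has size $2^{\Omega(n^{1/4})}$. Our bound also holds for polynomial length lists of halfspaces with $\ell_1$ margin $n^{-o(1)}$.

## 1 Introduction

Bshouty [B96] obtained the first subexponential learning algorithm for DNF. His algorithm in fact learns, in time $2^{\tilde O(\sqrt n)}$, every decision list of polynomial length with terms of any size. Klivans and Servedio [KS04] lowered the exponent to $\tilde O(n^{1/3})$ for DNF, but we know of no such improvement for lists.

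We ask whether the $\sqrt n$ is caused by *near misses*, that is, by examples that falsify only a small fraction of the literals of a term. Without near misses a term is well approximated by a few of its literals. This is enough for DNF, where a single term gives a weak hypothesis.

It is not enough for lists. Keeping $r$ literals of each term gives an $r$-decision list whose error is exponentially small in $r$. But Rivest's algorithm [R87] needs a consistent sample of size $n^{\Theta(r)}$, and a sample that large can contain errors. An error in an early rule can then hide all the later rules.

We show that the answer is nevertheless yes. With margin $n^{-o(1)}$, lists of polynomial length are PAC-learnable in time $2^{n^{o(1)}}$. With constant margin the exponent is $2^{O(\sqrt{\log n\log\log n})}$. The hypothesis is not a list of terms, and the problem with no margin assumption remains open.

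The algorithm shortens the list, where [B96] shortens the terms. It looks at the examples that satisfy the first frequent rule. All earlier rules are rare, but many of them may be common among these examples. In that case it discards a small set of examples and tries again. We show that this can be done so that each rule interferes in only a few attempts. Some attempt therefore leaves a much shorter list, and we recurse.

Section 2 contains the definitions and the earlier results. Section 3 gives the algorithm. In Section 4 we combine it with the argument of [B96], and get an exponent below $1/2$ from a much weaker condition that concerns only the large terms.

## 2 Preliminaries

Logarithms are to base 2, and $n,s\ge2$. We identify a boolean function with the set of points where it is 1. For a nonempty finite multiset $Y$ of points, $\mu_Y$ is the uniform distribution on $Y$.

### 2.1 The Learning Model

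We use the PAC model [Val84]. The learner receives independent examples $(x,f(x))$, where $x$ is drawn from an unknown distribution on $\{0,1\}^n$ with support $X$. With probability $1-\delta$ it must output a circuit whose error is at most $\epsilon$. It is given $n$, the length bound $s$ and the margin parameters, but not $X$. In all running times we omit a factor $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.

All our assumptions are conditions on the set $X$, so they remain true when the distribution is reweighted. By boosting [S90] it is therefore enough to achieve error $1/4$.

### 2.2 Classes of Boolean Functions

A *decision list* of length $s$ is a sequence of rules $f=((T_1,b_1),\dots,(T_s,b_s))$. Each *test* $T_j$ is a boolean function, $T_s\equiv1$, and $f(x)=b_j$ for the least $j$ with $T_j(x)=1$.

A *term* $T$ is a conjunction of $|T|$ literals. It has *margin* $\gamma\in(0,1]$ on $X$ if each $x\in X$ falsifies either none of its literals or at least $\gamma|T|$ of them.

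A *halfspace* is a test $v_0+\sum_i v_i(2x_i-1)>0$ with $\sum_{i\ge0}|v_i|=1$. It has *margin* $\gamma$ on $X$ if the left side has absolute value at least $\gamma$ at every point of $X$.

We use the margin only through the following notion. A *system of rate $t$*, for an integer $t\ge1$, is a sequence $\mathcal G_1,\mathcal G_2,\dots$ of families of boolean functions. We require that $|\mathcal G_h|\le2^{th}$ and that $\mathcal G_h$ can be listed and evaluated in time $2^{O(th)}\mathrm{poly}(n)$. A test $T$ is *$u$-approximable* on $X$ if, for every integer $h\ge u$ and every distribution $\mu$ on $X$, some $g\in\mathcal G_h$ satisfies
$$\mu(g\ne T)\le2^{-h}.$$

### 2.3 Previous Results

The next two facts are standard sampling arguments (see, for example, [SFBL98]).

**Fact 1:** There is a system of rate $\lceil2\log(2n+1)/\gamma\rceil$ in which every term with margin $\gamma$ on $X$ is 1-approximable on $X$, and every term of size at most $w$ is $\lceil\gamma w\rceil$-approximable.

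Let $\mathcal G_h$ consist of the terms of size at most $r=\lceil h/\gamma\rceil$. The conjunction of $r$ random literals of $T$ differs from $T$ at a given $x\in X$ with probability at most $(1-\gamma)^r\le2^{-h}$. Now average over $\mu$. If $h\ge\gamma w$, then a term of size at most $w$ is itself in $\mathcal G_h$.

**Fact 2:** There is a system of rate $\lceil3\log(2n+2)/\gamma^2\rceil$ in which every halfspace with margin $\gamma$ on $X$ is 1-approximable on $X$.

Here $\mathcal G_h$ consists of the majorities of $r=\lceil2h/\gamma^2\rceil$ literals or constants. Choose $r$ indices independently with probabilities $|v_i|$ and give each the sign of $v_i$. By Hoeffding's inequality the majority is wrong at a given $x\in X$ with probability at most $e^{-r\gamma^2/2}\le2^{-h}$.

Intersections of halfspaces with a margin can be learned using polynomial threshold functions [KS08]. For lists, no such approach can give our bound. Chattopadhyay and Mande [CM18] exhibited a decision list of equalities, between blocks of two strings of $O(n)$ bits, whose matrix has sign-rank $2^{\Omega(n^{1/4})}$. Encode each block with a code of constant rate and constant relative distance, and regard the first string as the target. This gives a class of lists of terms with constant margin on the set of encoded strings. Any fixed set of features that makes all these lists linearly separable has size $2^{\Omega(n^{1/4})}$. Our algorithm avoids this bound because the sets it uses depend on the sample.

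We borrow two ideas. Impagliazzo and Williams [IW10] find a large monochromatic rectangle for a list of rectangles by discarding all the small ones and taking the first large one. We cannot discard all rare terms, since every point may satisfy one. To decide what to discard we use the halving algorithm [L88], with a very low voting threshold.

## 3 Shortening a Decision List

Fix a system of rate $t$, an integer $P\ge1$ and an integer $u$ with $2^u\ge128t^2s$. Put
$$K=\lceil s^{1/P}\rceil,\qquad L=s^{1/P}(128t)^{P+2}\,u .$$
Our main lemma is the following.

**Lemma 1:** Given a nonempty multiset $Y$ of unlabeled points, we can construct at most $2^L$ sets, in time $2^{O(L)}\mathrm{poly}(n,|Y|)$, with the following properties.

1. Each set has a description of $2^{O(L)}$ bits, from which membership can be decided in time $2^{O(L)}\mathrm{poly}(n)$.
2. Let $f$ be any list of length at most $s$ whose tests are $u$-approximable on $Y$. Then one of the sets, $R$, has $\mu_Y(R)\ge2^{-L}$, and $f$ takes the same value on at least 99% of the points of $Y$ in $R$.

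The learning algorithm follows from it.

**Theorem 1:** Decision lists of length $s$ whose tests are $u$-approximable on the support of the distribution are PAC-learnable in time $2^{O(L)}$.

**Proof:** Draw $m$ examples and let $Y$ be the multiset of their points. Apply Lemma 1 and use the labels to find a set $R$ as in item 2, with majority label $b$. Append the rule $(R,b)$ to the hypothesis and delete from $Y$ the points in $R$. Repeat until at most $m/100$ points remain, and end with any default rule.

This takes at most $5\cdot2^L+1$ steps, and the hypothesis errs on at most 2% of the sample. Its description has $B=2^{O(L)}$ bits, where $B$ does not depend on $m$. Take $m=O(B+\log(1/\delta))$. By Hoeffding's inequality and a union bound over all descriptions, the error is at most $1/4$ with probability $1-\delta$. Boosting completes the proof. □

For $P=\lceil\sqrt{\log s/\log(128t)}\,\rceil$ we have
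$$L\le(128t)^3\,u\;2^{2\sqrt{\log s\,\log(128t)}}.$$
Together with Facts 1 and 2 this gives the next theorem.

**Theorem 2:** Let $s=\mathrm{poly}(n)$ and $\gamma=n^{-o(1)}$. Decision lists of length $s$ whose tests are terms, or whose tests are halfspaces, are PAC-learnable in time $2^{n^{o(1)}}$ under every distribution on whose support all the tests have margin $\gamma$. For constant $\gamma$ the exponent is $2^{O(\sqrt{\log n\log\log n})}$.

If the tests are terms and the margin is required only of those of size more than $w$, the time is $2^{(w+1)n^{o(1)}}$.

We prove Lemma 1 by applying the following lemma $P$ times.

**Lemma 2:** Let $h'\ge u$ be an integer, $h=128th'$ and $\mu=\mu_Y$. From $Y$ alone we can construct at most $2^{8t^2Kh}$ sets with the following properties.

1. Each set is constructed in time $2^{O(th)}\mathrm{poly}(n,|Y|)$, is described by $2^{O(th)}$ bits, and can be evaluated in time $2^{O(th)}\mathrm{poly}(n)$.
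2. Let $f$ be a list of length $a+1\le s$ whose tests are $u$-approximable on $Y$. Then for one of the sets, $Q$, there is a list $f'$ of length at most $a/K+1$, using only tests of $f$, such that
$$\mu(Q)\ge2^{-h/2-1}\qquad\text{and}\qquad\mu\big(Q\cap\{f\ne f'\}\big)\le2^{-h'-1}\mu(Q).$$

**Proof of Lemma 2:** Write $\mathcal G=\mathcal G_h$ and put
$$\tau=2^{-h/2},\qquad\sigma=2^{-h/4},\qquad\eta=2^{-2h'},\qquad M=4t,\qquad I=MK .$$
Notice that $\sigma^M|\mathcal G|\le1$. Since $2^{h'}\ge128t^2s$ and $K\le s$, we also have $I\le2^{h'}$ and $th\le2^{2h'}$.

For a nonempty family $\mathcal V\subseteq\mathcal G$, let $N(\mathcal V)$ be the set of points that belong to at least $\sigma|\mathcal V|$ members of $\mathcal V$. Let $N(\emptyset)=\emptyset$. For a set $B$ of points, let $\mathcal V[B]$ be the family of members of $\mathcal V$ that contain $B$.

*The construction.* We run the following procedure for every sequence $g_1,\dots,g_I\in\mathcal G$. It maintains a set of discarded points, starting with $E_1=\emptyset$. Round $i=1,\dots,I$ has three steps.

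1. Put $Q_i=g_i\setminus E_i$ and $\mathcal L_i=\{g\in\mathcal G:\mu(g\setminus E_i)\le2\tau\}$.
2. Find a set $S_i\subseteq Y\cap Q_i$ that intersects every $g\in\mathcal G$ with $\mu(g\cap Q_i)\ge\eta\,\mu(Q_i)$. If $\mu(Q_i)=0$, let $S_i=\emptyset$.
3. Let $E_{i+1}$ be the union of $E_i$ and all the sets $N(\mathcal L_j[B])$ with $j\le i$, $B\subseteq S_1\cup\dots\cup S_i$ and $|B|\le M$.

The output consists of all the sets $Q_i$ from all the runs. There are at most $I\,2^{thI}\le2^{8t^2Kh}$ of them.

Step 2 is done greedily. By averaging, some point of $Y\cap Q_i$ lies in at least an $\eta$ fraction of the sets that have not been hit yet. Since $|\mathcal G|\le2^{th}$, this gives $|S_i|\le th/\eta\le2^{4h'}$. The number of pairs $(j,B)$ used in one run is therefore at most
$$I\,\big(I\,2^{4h'}+1\big)^M\le2^{h'}2^{24th'}\le2^{25th'}.\tag{1}$$
A set $Q_i$ is described by $g_i$ and the list of the families $\mathcal L_j[B]$ that define $E_i$. This proves item 1 of the lemma.

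The next two claims hold in every run.

*Claim 1.* $\mu(E_i)\le1/2$ for all $i$.

Every member $g$ of $\mathcal L_j[B]$ has $\mu(g\setminus E_j)\le2\tau$. By Markov's inequality,
$$\mu\big(N(\mathcal L_j[B])\setminus E_j\big)\le2\tau/\sigma=2^{1-32th'}.$$
A point that is first discarded in round $i$, because of the pair $(j,B)$, lies outside $E_i$, and $E_i\supseteq E_j$. By (1), the total measure discarded is at most $2^{1-7th'}\le1/2$.

*Claim 2.* For each $g\in\mathcal G$ there are at most $M$ rounds $i$ in which $g\in\mathcal L_i$ and $g\cap S_i\ne\emptyset$.

Suppose that $i_0<i_1<\dots<i_M$ are such rounds. Choose $x_r\in g\cap S_{i_r}$ for $r=1,\dots,M$, and put
$$\mathcal V_r=\mathcal L_{i_0}[\{x_1,\dots,x_r\}],\qquad r=0,\dots,M.$$
All these families contain $g$. For $r\ge1$, the set $N(\mathcal V_{r-1})$ is discarded by the end of round $i_{r-1}$, so it is contained in $E_{i_r}$. The point $x_r$ is in $Q_{i_r}$, so it is not in $E_{i_r}$. Hence $x_r\notin N(\mathcal V_{r-1})$, which means that $|\mathcal V_r|<\sigma|\mathcal V_{r-1}|$. It follows that $|\mathcal V_M|<\sigma^M|\mathcal G|\le1$. This contradicts $g\in\mathcal V_M$.

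*The run that succeeds.* Let $f=((T_1,b_1),\dots,(T_{a+1},b_{a+1}))$. For each $j$ fix $\hat T_j\in\mathcal G$ with
$$\mu(\hat T_j\ne T_j)\le2^{-h}=\tau^2 .$$
We define a run round by round. The set $E_i$ depends only on $g_1,\dots,g_{i-1}$. Let $j_i$ be the least $j$ with $\mu(T_j\setminus E_i)\ge\tau$. It exists by Claim 1, because $T_{a+1}\equiv1$. Take $g_i=\hat T_{j_i}$. Then
$$\mu(Q_i)\ge\tau-\tau^2\ge\tau/2.\tag{2}$$

Say that rule $j$ *interferes* in round $i$ if $j<j_i$ and $\mu(T_j\cap Q_i)\ge2\eta\,\mu(Q_i)$. Suppose that it does.

Since $j<j_i$, we have $\mu(\hat T_j\setminus E_i)<\tau+\tau^2\le2\tau$, so $\hat T_j\in\mathcal L_i$. By (2) and $\tau\le\eta/2$,
$$\mu(\hat T_j\cap Q_i)\ge2\eta\,\mu(Q_i)-\tau^2\ge\eta\,\mu(Q_i),$$
so $\hat T_j$ intersects $S_i$. By Claim 2, each rule interferes in at most $M$ rounds.

Only the first $a$ rules can interfere, and there are $I=MK$ rounds. So there is a round $i$ in which at most $a/K$ rules interfere. Let $Q=Q_i$. Let $f'$ consist of the rules that interfere in round $i$, in their original order, followed by the default rule $(1,b_{j_i})$.

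If $f(x)\ne f'(x)$, then either $T_{j_i}(x)=0$, or $T_j(x)=1$ for some $j<j_i$ that does not interfere. Inside $Q$ these points have measure at most
$$\tau^2+2s\eta\,\mu(Q)\le(2\tau+2s\eta)\,\mu(Q)\le2^{-h'-1}\mu(Q).$$
Together with (2), this proves item 2 of the lemma. □

**Proof of Lemma 1:** Put $h_p=(128t)^{P-p}u$ for $p=0,\dots,P$, and let $Y_0=Y$. For $p=0,\dots,P-1$, apply Lemma 2 to $Y_p$ with $h=h_p$ and $h'=h_{p+1}$. For each resulting set $Q^{(p)}$ that intersects $Y_p$, continue with $Y_{p+1}=Y_p\cap Q^{(p)}$. Output all the intersections $Q^{(0)}\cap\dots\cap Q^{(P-1)}$ obtained in this way.

The logarithm of their number is at most
$$8t^2K\sum_{p<P}h_p\le16t^2Kh_0\le L .$$
The bounds on time and description length follow from item 1 of Lemma 2.

Now let $f_0=f$. At step $p$ choose the set $Q^{(p)}$ and the list $f_{p+1}$ that Lemma 2 provides for $f_p$ on $Y_p$. This is possible because a test that is $u$-approximable on $Y$ is also $u$-approximable on $Y_p$.

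The number of non-default rules is divided by at least $K$ at every step, and $(s-1)/K^P<1$. So $f_P$ is constant. The set $Y_P$ contains at least a
$$\prod_{p<P}2^{-h_p/2-1}\ge2^{-h_0}\ge2^{-L}$$
fraction of $Y$.

Let $\nu_p$ be the fraction of $Y_p$ on which $f\ne f_p$. We have $\nu_0=0$. If $\nu_p\le2^{-h_p}$, then
$$\nu_{p+1}\le\nu_p\,2^{h_p/2+1}+2^{-h_{p+1}-1}\le2^{-h_{p+1}},$$
because $h_p/2\ge h_{p+1}+2$. Thus $\nu_P\le2^{-u}<1/100$. □

## 4 A Weaker Condition on Large Terms

Theorem 2 asks a falsified term to have a number of false literals that grows with its size. The argument of [B96] lets us cap this requirement.

**Theorem 3:** Let $1\le k\le n$. Consider lists of $s$ terms, and distributions in which, for every term $T$ of size more than $w$, every example falsifies either no literal of $T$ or at least $\gamma\min(|T|,k)$ of them. Such lists are PAC-learnable in time
$$2^{O(L+(n/k)\log s\log n)}.$$
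Here $L$ is as in Section 3, with any $P\ge1$, with $t=\lceil2\log(2n+1)/\gamma\rceil$ and with $u=\lceil\gamma w+\log(128t^2s)\rceil$.

**Corollary 1:** For all constants $a>0$ and $0<c<1/2$ there is $c'>0$ such that lists of $n^a$ terms are PAC-learnable in time $2^{O(n^{1/2-c'})}$ under the following condition. For every term $T$ of size more than $n^{1/2-c}$, every example falsifies either no literal of $T$ or at least $n^{-c'}\min(|T|,\sqrt n)$ of them.

To get the corollary, take
$$P=\lceil4a/c\rceil,\quad c'=\frac{c}{12(P+2)},\quad w=n^{1/2-c},\quad k=\lceil n^{1/2+2c'}\rceil,\quad\gamma=n^{-3c'}/2 .$$
Then $\gamma\min(|T|,k)\le n^{-c'}\min(|T|,\sqrt n)$, so Theorem 3 applies. We have $L=\tilde O(n^{1/2-c/2})$ and $(n/k)\log s\log n=\tilde O(n^{1/2-2c'})$.

**Proof of Theorem 3:** Let $Y$ be a multiset of examples and let $r=\lfloor(2n/k)\ln s\rfloor+1$. We restrict the variables in at most $r$ stages.

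Suppose that a stage starts with $m$ points of $Y$ in the current subcube. While some free variable takes one of its values on fewer than $m/(2n)$ of the remaining points, fix it to the other value. At least $m/2$ points survive this. Then choose a literal on a free variable, if there is one, and make it false. At least $m/(2n)$ points survive the whole stage.

We try all choices of literals and keep every subcube that is met. This gives $n^{O(r)}$ subcubes, each containing at least a $(2n)^{-r}$ fraction of $Y$.

Call a term of the target *large* if the current restriction does not falsify it and leaves more than $k$ of its literals free. If there are large terms, some free literal occurs in at least a $k/(2n)$ fraction of them. Choose such a literal in every stage. A term never becomes large again, and $s(1-k/(2n))^r<1$. So one of the subcubes has no large terms.

In this subcube, delete the falsified terms and remove the fixed literals from the others. Consider a remaining term $T'$ that comes from a term $T$ of size more than $w$. A point of $Y$ in the subcube that falsifies $T'$ does so in at least $\gamma\min(|T|,k)\ge\gamma|T'|$ literals. All the other remaining terms have size at most $w$. By Fact 1, every test of the restricted list is $u$-approximable on the points of $Y$ in the subcube.

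Now apply Lemma 1 inside each subcube, and intersect the resulting sets with that subcube. The collection obtained satisfies the conclusion of Lemma 1 for the target, with $L$ replaced by $O(L+r\log n)$. The proof of Theorem 1 then applies without change. □
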